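# ESTIMATING THE MEAN-SQUARED ERROR OF NONLINEAR PREDICTORS IN NESTED-ERROR REGRESSION WHEN BOTH ERROR DISTRIBUTIONS ARE UNKNOWN

Claude

*Autonomous unpublished manuscript*

In nested-error regression, the mean-squared error of a linear predictor can be estimated from a few moments. That of a nonlinear predictor involves the two error distributions in their entirety, and these need not be identified. We determine when, and how accurately, it can be estimated nevertheless. For every design with finitely many types of area, the minimax rate for smooth predictors is $n^{-\gamma/2+o(1)}$, where $n$ is the number of areas and $\gamma\in[0,1]$ is given by an explicit linear program. A bootstrap that matches trigonometric moments attains this rate for all smooth predictors at once. In the homoscedastic model $\gamma=1$, and a nearly root-$n$ rate extends to Lipschitz predictors, whatever the area size. With unequal error scales, every rational value of $\gamma$ occurs. We also show that some smoothness of the predictor is indispensable.

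## 1. Introduction

Many predictors of small-area means are nonlinear in the area's own data. Examples include limited-translation rules [4], robust predictors [19], and best predictors under nonnormal working models. Such methods are chosen because the error distributions are in doubt, so their accuracy should be assessed without a model for those distributions.

For the empirical best linear unbiased predictor this can be done. Prasad and Rao [17] developed the normal theory. Hall and Maiti [7] removed normality by resampling from distributions with matched second and fourth moments. Their resampling distributions need not converge to the true ones, and so their method avoids deconvolution. For nonlinear predictors, the jackknife of Jiang, Lahiri and Wan [12] and the bootstrap of Hall and Maiti [8] require parametric models.

We show that deconvolution can be avoided for nonlinear predictors too. Matching ordinary moments no longer works, however many are used. We match characteristic functions instead. In the homoscedastic model, the resulting bootstrap estimates the mean-squared error of every smooth predictor, including one selected using the same data, with error $O(n^{-1/2+\varepsilon})$ for each $\varepsilon>0$. Only moment bounds are assumed. The distributions may be discrete or singular, and their characteristic functions may vanish on intervals.

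The model in [7] also allows known, unequal error scales, and here the answer depends on arithmetic relations among their reciprocals. If every area has three units with scales $(2,3,6)$, the rate is nearly root-$n$. If the scales are $(2,3,7)$, mean-squared error is not identified. Mixed designs give intermediate rates. We find the minimax exponent for every design with finitely many types of area, and prove that the same bootstrap attains it.

Three lines of earlier work are closest to ours. The first recovers the two distributions from replicates, starting from Kotlarski's identity [13]; see [5, 9, 10, 15, 16]. We use the logarithmic derivatives that underlie that identity, and our fitting criterion is related to Neumann's [16] minimum-distance estimator. Recovering the distributions requires further assumptions, and with normal noise the rates are generally logarithmic [3, 6]. Moments can be estimated at root-$n$ rates [23], but they do not determine our target.

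The second line expresses risks or posterior means in terms of the law of the data, when the noise distribution is known [18, 20, 21]. The third holds out one replicate as a proxy for the area mean, as in Krutchkoff [14] and Ignatiadis, Saha, Sun and Muralidharan [11]. This needs no noise model, but it measures the error of a predictor that omits an observation. Our concern is with predictors that use all of an area's data. We know of no earlier rates for that problem when both distributions are unknown.

## 2. Methodology

### 2.1. Model

The data satisfy

$$Y_{ij}=X_{ij}'\beta+U_i+s_{ij}V_{ij},\qquad 1\le i\le n,\quad 1\le j\le n_i. \tag{2.1}$$

The vectors $X_{ij}$ are nonrandom and may include an intercept, and the scales $s_{ij}>0$ are known. All the $U_i$ and $V_{ij}$ are independent, with zero means and unknown distributions $F$ and $G$, respectively. Write $Y_i$ for the response vector of area $i$, and $X_i$ for the matrix with rows $X_{ij}'$. The area mean is $\Theta_i=\underline X_i'\beta+U_i$, where $\underline X_i$ is known.

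The *type* of area $i$ is its vector of scales $(s_{i1},\dots,s_{in_i})$. We number the units so that areas with the same collection of scales have the same type. Let $\mathcal S$ be the set of types. Fix an area $i$ of type $s=(s_1,\dots,s_m)$. For a predictor $h:\mathbb R^m\to\mathbb R$, which may depend on the covariates, we wish to estimate

$$\mathrm{MSE}_i(h)=E\{h(Y_i)-\Theta_i\}^2. \tag{2.2}$$

If $h$ is constructed from the other areas, (2.2) is its mean-squared error conditional on their data.

Write $\phi_F$ for the characteristic function of $F$, and $\mathrm i=\sqrt{-1}$. The error vector $(U+\sigma_lV_l)_l$ of an area of type $\sigma$ has characteristic function

$$\Phi_\sigma(t;F,G)=\phi_F\Big(\sum_l t_l\Big)\prod_l\phi_G(\sigma_lt_l). \tag{2.3}$$

### 2.2. Two obstacles

Call an even probability density $\lambda$ *band-limited* if its Fourier transform is smooth and compactly supported. Such a density, with $\lambda(0)>0$, is obtained by squaring and normalizing the inverse transform of a nonnegative, even bump function. All its moments are finite. For the two examples below take $s_{ij}\equiv1$, $\beta=0$, bounded $n_i$ and a large constant $L$.

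First, the densities $\lambda(v)$ and $\lambda(v)(1+\cos Lv)$ have the same moments of every order. The predictor $h(y)=\cos\{L(y_1-y_2)/2\}$ has mean-squared error $EU^2+\frac12+\frac12|\phi_G(L)|^2$, which differs by $\frac18$ between these choices of $G$. Thus ordinary moments are insufficient.

Second, let $G$ have density $\lambda$ and let $F$ have density $\lambda(u)(1\pm\cos Lu)$. By (2.3), both signs give the same law for the data, so $F$ is not identified. Nor is the mean *absolute* error of the predictor $h=0$, because $\int|u|\lambda(u)\cos(Lu)\,du\sim-2\lambda(0)L^{-2}$.

### 2.3. Bootstrap estimator

Given constants $B_p\ge1$, let $\mathcal F$ be the class of zero-mean distributions whose $p$th absolute moment is at most $B_p$ for each integer $p\ge1$. Suppose $|\beta|\le C_0$, and let $\beta^{\rm ols}$ be the least-squares estimator. Let $\Phi_{n\sigma}(t;b)$ be the average of $\exp\{\mathrm it'(Y_k-X_kb)\}$ over areas $k$ of type $\sigma$. Put

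$$D(b,F_1,G_1)=|b-\beta^{\rm ols}|+\max_{\sigma\in\mathcal S}\sup_{|t|\le n}|\Phi_{n\sigma}(t;b)-\Phi_\sigma(t;F_1,G_1)|. \tag{2.4}$$

Choose $(\hat\beta,\hat F,\hat G)$ to minimize $D$, to within $n^{-1}$, over $|b|\le C_0$ and $F_1,G_1\in\mathcal F$. Finitely supported laws are weakly dense in $\mathcal F$, as is seen by conditioning on finite partitions. We may therefore make a measurable choice from a countable set of candidates with finite supports.

Draw $U^*$ from $\hat F$ and $V_1^*,\dots,V_m^*$ from $\hat G$, independently. Set $Y_{ij}^*=X_{ij}'\hat\beta+U^*+s_jV_j^*$ and $\Theta_i^*=\underline X_i'\hat\beta+U^*$. The estimator is

$$\widehat{\mathrm{MSE}}_i(h)=E[\{h(Y_i^*)-\Theta_i^*\}^2\mid\text{data}]. \tag{2.5}$$

### 2.4. The exponent of a design

Two kinds of relation among the scales matter. In both, the $\omega_l$ are signs, equal to $\pm1$.

A *balance* is a nonempty set $J$ of units in some type $\sigma\in\mathcal S$ for which

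$$\sum_{l\in J}\omega_l/\sigma_l=0.$$

A *refinement* of $s$ consists of disjoint sets $J_1,\dots,J_m$ of units, in a type $\sigma\in\mathcal S$ having more than $m$ units, for which

$$\sum_{l\in J_j}\omega_l/\sigma_l=1/s_j,\qquad 1\le j\le m.$$

Some units of $\sigma$ may be left unused.

Call $x\in[0,\infty)^m$ *feasible* if

$$\begin{aligned}&|J|\,x_j\ge1&&\text{for every balance }J\text{ and every }j,\\ &\textstyle\sum_j|J_j|\,x_j\ge1&&\text{for every refinement of }s.\end{aligned} \tag{2.6}$$

Define

$$\gamma_0=\min\{x_1+\dots+x_m:\ x\text{ feasible}\},\qquad\gamma=\min(\gamma_0,1). \tag{2.7}$$

In particular, $\gamma=0$ exactly when there is no balance and no refinement.

Informally, these quantities arise as follows. Put $\psi_F=-\mathrm i\phi_F'/\phi_F$, and define $\psi_G$ likewise. The troublesome term in (2.2) is $E\{U_ih(Y_i)\}$, whose Fourier components are $\psi_F(\sum t_j)\Phi_s(t;F,G)$. Differentiating (2.3) reveals only the sums $\psi_F(\sum t_l)+\sigma_l\psi_G(\sigma_lt_l)$, with errors inversely proportional to $|\Phi_\sigma|$. A balance separates the two summands, because it allows $\sum t_l=0$, where $\psi_F$ vanishes. A refinement separates them by supplying a second equation. The linear program finds the least favorable sizes of the $|\phi_G(s_jt_j)|$.

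### 2.5. Lipschitz predictors

The theory for (2.4) requires $m/2$ derivatives of $h$. When two units of the area have the same scale, say $s_1=s_2$, one derivative suffices if we match some further moments.

Let $\mathcal G$ be a finite, nonrandom set of predictors. Let $\zeta$ be a smooth function equal to 1 on the unit ball and to 0 outside the ball of radius 2. Put $R=n^\eta$, where $\eta>0$ is small. Write $e\in\mathbb R^m$ as $(y,z)$, with $y\in\mathbb R^2$. For $h\in\mathcal G$ and $|b|\le C_0$, define

$$g(e)=\zeta(e/R)\{h(X_ib+e)-\underline X_i'b\},\qquad c_t(z)=(2\pi)^{-2}\int g(y,z)\exp(-\mathrm it'y)\,dy. \tag{2.8}$$

Let $\Xi_{h,b}(e)$ be the element of the Hilbert space $\mathbb C\oplus L^2(dt\,dv)$ whose components are $g(e)^2$ and

$$(1+|t|)\,c_t(z)\exp\{\mathrm i(t+v)'y\},\qquad |t|\le n^{1/2},\quad v\in[0,1]^2.$$

Add to (2.4) the term

$$\max_{h\in\mathcal G}\big\|\operatorname{ave}_k\Xi_{h,b}(Y_k-X_kb)-E_{F_1,G_1}\Xi_{h,b}\{(U+s_jV_j)_j\}\big\|, \tag{2.9}$$

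where the average is over areas of type $s$. Then proceed as in Section 2.3.

## 3. Particular designs

*Equal scales.* Let $s_{ij}\equiv1$, as in [1], and suppose some type has at least two units. Those units form a balance, so $\gamma_0\ge m/2$. If $m=1$, there is a refinement with $|J_1|=1$. Hence $\gamma=1$ for every area. The same argument gives $\gamma=1$ for any area with two equal scales.

*A single type.* Here there are no refinements, and a balance has at most $m$ members. So $\gamma=1$ if a balance exists, and $\gamma=0$ otherwise. The identity $\frac12=\frac13+\frac16$ accounts for the contrast between $(2,3,6)$ and $(2,3,7)$.

*A balance in another type.* Let $\mathcal S=\{(5,7),(2,3,6)\}$ and $s=(5,7)$. The constraints are $3x_1\ge1$ and $3x_2\ge1$. Thus $\gamma=\frac23$, and the rate is $n^{-1/3+o(1)}$.

More generally, let $1\le m<k$. Give $s$ the reciprocal scales $2^{j+1/2}$, $1\le j\le m$, and give a second type the reciprocal scales $1,2,\dots,2^{k-2},2^{k-1}-1$. There is no refinement, and the only balance has $k$ members. Hence $\gamma=m/k$.

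*A refinement without a balance.* Let $\mathcal S=\{(1,2),(1,3,6)\}$. For $s=(1,2)$ the only constraint is $x_1+2x_2\ge1$, so $\gamma=\frac12$. For $s=(1,3,6)$ we have $\gamma=0$.

## 4. Theoretical properties

### 4.1. Theory for the bootstrap

We assume the following, for a constant $C_0\ge1$.

> **(4.1)** (a) $\mathcal S$ is a fixed finite set, and each of its types is shared by at least $n/C_0$ areas. (b) The dimension of $\beta$ is fixed, and $|\beta|$, $|X_{ij}|$ and $|\underline X_i|$ are at most $C_0$. (c) The smallest eigenvalue of $\sum_{i,j}X_{ij}X_{ij}'$ is at least $n/C_0$. (d) $F,G\in\mathcal F$.

Areas with one unit are permitted, and either variance may be zero. Condition (a) is more restrictive than the condition on scales in [7]. For the upper bounds, any areas of further types can be ignored.

Let $\mathcal H_q$ be the class of continuous $h:\mathbb R^m\to\mathbb R$ whose weak derivatives of orders $0,\dots,q$ are bounded by $C_0(1+|y|)^{C_0}$. Thus $\mathcal H_1$ consists of locally Lipschitz predictors.

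**Theorem 1.** *Assume (4.1), and let $q\ge m/2$ be an integer. For each $\varepsilon>0$ there is a constant $C$ such that the estimator of Section 2.3 satisfies*

$$E\sup_{h\in\mathcal H_q}\big|\widehat{\mathrm{MSE}}_i(h)-\mathrm{MSE}_i(h)\big|\le Cn^{-\gamma/2+\varepsilon},$$

*uniformly in $\beta$, $F$ and $G$.*

The supremum is inside the expectation, so $h$ may be chosen from the data by any algorithm.

**Theorem 2.** *Assume (4.1) and $s_1=s_2$. For each $\varepsilon>0$ there are constants $\eta,C>0$ such that, for every finite $\mathcal G\subset\mathcal H_1$, the estimator of Section 2.5 satisfies*

$$E\max_{h\in\mathcal G}\big|\widehat{\mathrm{MSE}}_i(h)-\mathrm{MSE}_i(h)\big|\le Cn^{\varepsilon}\Big(\frac{1+\log|\mathcal G|}{n}\Big)^{1/2},$$

*uniformly in $\beta$, $F$ and $G$.*

Apart from the factor $n^\varepsilon$, this is the usual bound for validation when the true area means are observed. The exponent does not depend on $m$.

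Theorem 2 also covers predictors with estimated parameters. Suppose $h_\theta\in\mathcal H_1$, with $\theta$ in a bounded subset of a fixed Euclidean space, and $|h_\theta(y)-h_{\theta'}(y)|\le C|\theta-\theta'|(1+|y|)^C$. Taking $\mathcal G$ to be a grid of mesh $n^{-1}$ gives error $O(n^{-1/2+\varepsilon})$ uniformly in $\theta$. If $E|\hat\theta-\theta_0|^2=O(n^{-1})$, then the unconditional error $E\{h_{\hat\theta}(Y_i)-\Theta_i\}^2$ is within $O(n^{-1/2})$ of $\mathrm{MSE}_i(h_{\theta_0})$, by the Cauchy–Schwarz inequality. So $\widehat{\mathrm{MSE}}_i(h_{\hat\theta})$ estimates it at the same rate.

### 4.2. Lower bounds

For a given predictor, define the minimax risk

$$\mathcal R_n(h)=\inf_T\sup_{\beta,F,G}E|T-\mathrm{MSE}_i(h)|.$$

The infimum is over all estimators, which may be designed for $h$. The supremum is over parameters satisfying (4.1). Below, $c>0$ is a constant and $n$ is sufficiently large.

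**Theorem 3.** *Assume (4.1), and let $q\ge1$.*

(a) *For each $\varepsilon>0$, $\sup_{h\in\mathcal H_q}\mathcal R_n(h)\ge cn^{-\gamma/2-\varepsilon}$. This remains true if $\beta=0$ is known and $F$ and $G$ have bounded densities supported in $[-1,1]$.*

(b) *If the $B_p$ are sufficiently large, there is a fixed $h\in\mathcal H_q$ with $\mathcal R_n(h)\ge cn^{-\gamma/2}$. When $\gamma=0$, two pairs $(F,G)$ give the same law for the data and different values of $\mathrm{MSE}_i(h)$.*

Theorems 1 and 3 show that $\gamma/2$ is the minimax exponent. Part (a) shows that the slow rates are not caused by heavy tails. The last theorem shows that smoothness of the predictor cannot be dropped, however many replicates there are.

**Theorem 4.** *Assume (4.1), with $s_{ij}\equiv1$ and sufficiently large $B_p$, and let $m$ be the largest area size. There is a fixed Borel function $h:\mathbb R^m\to\{0,1\}$ with $\mathcal R_n(h)\ge c$. For each $0<\alpha\le1$ there are predictors $h_n$, bounded by 1 and $\alpha$-Hölder with constant 1, such that $\mathcal R_n(h_n)\ge cn^{-(m+2)\alpha}$.*

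We have not determined the exact exponent for predictors rougher than those in Theorems 1 and 2, nor whether the factor $n^\varepsilon$ can be removed. Our bounds concern estimation error, and we do not claim the $O(n^{-2})$ bias obtained in [7] for the linear predictor. The minimization in (2.4) is nonconvex, and we do not study its computational cost.

## 5. Proofs

### 5.1. Preliminaries

Fix a small $\eta>0$, and put $r=n^{-\eta}$ and $R=n^\eta$. We write $K$ for constants that do not depend on $\eta$, and $C,c$ for positive constants that may. Fix an integer $p$ so large that $R^Kr^{p-1}\le n^{-2}$ for each of the finitely many $K$ that occur. Take $n$ large.

Call $\psi\in\mathbb C$ a *slope* of a characteristic function $\phi$ at $u$ if

$$|\psi|\le C/r,\qquad|\phi'(u)-\mathrm i\psi\phi(u)|\le Cr^{p-1}.$$

In that case $\bar\psi$ is a slope at $-u$. For a zero-mean distribution, 0 is a slope at 0.

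**Lemma 1.** (a) *Let $\phi$ be the characteristic function of a member of $\mathcal F$, let $I$ be an interval of length $O(r)$, and let $\theta>0$. With $C$ depending on $\theta$, $\phi$ has a slope at each point of $I$ outside a set of measure at most $\theta r$.*

(b) *Let $f$ have $p$th-order derivatives bounded by $M$ on a cube $Q$ of side $r$. If $|f|\le a$ on at least half of $Q$, by volume, then $|f|+r|\nabla f|\le C(a+Mr^p)$ throughout $Q$.*

*Proof.* (a) Let $P$ be the Taylor polynomial of $\phi$, of degree less than $p$, about a point of $I$. Then $|\phi-P|\le Cr^p$ and $|\phi'-P'|\le Cr^{p-1}$ on $I$. If $P\equiv0$, take $\psi=0$. Otherwise discard the points within $\theta r/(2p)$ of a complex root of $P$, and at the remaining points put $\mathrm i\psi=P'/P$. This is a sum of fewer than $p$ terms of modulus at most $2p/(\theta r)$. Also $\phi'-\mathrm i\psi\phi=(\phi'-P')-\mathrm i\psi(\phi-P)$, which gives the second inequality.

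(b) We use the multivariate Remez inequality [2]. For given degree and dimension, it bounds the maximum modulus of a polynomial on a cube by a constant times its supremum on any measurable subset of at least half the volume. Apply this to the Taylor polynomial of $f$. Its gradient is then bounded by rescaling and equivalence of norms. The Taylor remainders for $f$ and $r\nabla f$ are $O(Mr^p)$. ∎

**Lemma 2.** *Let $\mu$ be a signed measure on $\mathbb R^d$ such that $\int(1+|y|)^k\,d|\mu|$ is bounded by a constant for each $k$, and whose Fourier transform is bounded by $a$ on $|t|\le n^{1/2}$. Let $f$ be continuous, with weak derivatives of orders up to $q\ge d/2$ bounded by $C(1+|y|)^K$. Then*

$$\Big|\int f\,d\mu\Big|\le CR^K(a+n^{-1/2}).$$

*Proof.* Replacing $f$ by $f_R=\zeta(\cdot/R)f$ costs $O(n^{-1})$, by the moment bounds. Let $H$ be a Schwartz function with integral 1, whose Fourier transform is supported in the unit ball. Put $H_n(y)=n^{d/2}H(n^{1/2}y)$. Since $f_R$ has Lipschitz constant at most $CR^K$, we have $|f_R-f_R*H_n|\le CR^Kn^{-1/2}$. Fourier inversion, the Cauchy–Schwarz inequality and Plancherel's identity give

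$$\Big|\int f_R*H_n\,d\mu\Big|\le Ca\int_{|t|\le n^{1/2}}|\hat f_R|\le CaR^K\Big\{\int_{|t|\le n^{1/2}}(1+|t|)^{-2q}\,dt\Big\}^{1/2}.$$

The last integral is $O(\log n)$. ∎

### 5.2. Proof of Theorem 1

*Step 1: Accuracy of the fit.* Put $\delta=Rn^{-1/2}$. With probability $1-O(n^{-1})$,

$$|\beta^{\rm ols}-\beta|\le\delta,\qquad\max_\sigma\sup_{|b|\le C_0,\,|t|\le n}|\Phi_{n\sigma}(t;b)-E\Phi_{n\sigma}(t;b)|\le\delta.$$

The first bound follows from $E|\beta^{\rm ols}-\beta|^k=O(n^{-k/2})$, valid for every $k$. For the second, apply Hoeffding's inequality on a grid of polynomial size. This suffices because, outside an event of probability $O(n^{-1})$, every $|Y_k|$ is at most $n$, and the functions concerned then have Lipschitz constants polynomial in $n$.

On the event where both bounds hold, $D(\beta,F,G)\le2\delta$, and so $D(\hat\beta,\hat F,\hat G)\le3\delta$. Fix data in this event. Until the end of Step 4, expectations refer to fresh random variables.

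Let $W_\sigma$ be drawn uniformly from the vectors $X_k(\beta-\hat\beta)$ for areas $k$ of type $\sigma$, independently of $U\sim F$ and the $V_l\sim G$. Put

$$\xi_\sigma=(U+\sigma_lV_l)_l+W_\sigma,\qquad\xi_\sigma^*=(U^*+\sigma_lV_l^*)_l.$$

From now on, $\Phi_\sigma$ and $\Phi_\sigma^*$ denote their characteristic functions. The former is $E\Phi_{n\sigma}(\cdot\,;b)$ evaluated at $b=\hat\beta$. Hence

$$|\hat\beta-\beta|\le C\delta,\qquad|W_\sigma|\le C\delta,\qquad\sup_{|t|\le n}|\Phi_\sigma(t)-\Phi_\sigma^*(t)|\le C\delta. \tag{5.1}$$

*Step 2: Comparison of slopes.* Fix a type $\sigma$, a unit $l$ and a point $\tau$ with $|\tau|\le n/2$. Suppose $\phi_F$ and $\phi_{\hat F}$ have slopes $\psi$ and $\psi^*$ at the sum of the coordinates of $\tau$. Suppose also that $\phi_G$ and $\phi_{\hat G}$ have slopes $\rho$ and $\rho^*$ at $\sigma_l\tau_l$. The product rule gives

$$\partial_l\Phi_\sigma(\tau)=\mathrm i(\psi+\sigma_l\rho)\Phi_\sigma(\tau)+O(\delta).$$

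The remainder includes the derivative of the characteristic function of $W_\sigma$. The same formula holds for the starred quantities.

By (5.1) and Lemma 1(b), the two left-hand sides differ by $O(\delta/r)$. All slopes are $O(1/r)$, so subtraction yields

$$|\Phi_\sigma^*(\tau)|\,\big|(\psi-\psi^*)+\sigma_l(\rho-\rho^*)\big|\le C\delta/r. \tag{5.2}$$

*Step 3: The unobserved cross moment.* Put $\Psi(t)=E\{U\exp(\mathrm it'\xi_s)\}$ and $\Psi^*(t)=E\{U^*\exp(\mathrm it'\xi_s^*)\}$. We claim that

$$\sup_{|t|\le n^{1/2}}|\Psi(t)-\Psi^*(t)|\le C\delta^\gamma/r. \tag{5.3}$$

Let $Q$ be a cube of side $r$ that meets this ball. For $t\in Q$ write $u_0=\sum t_j$ and $u_j=s_jt_j$. Call $t$ *regular* if $\phi_F,\phi_{\hat F}$ have slopes at $u_0$ and $\phi_G,\phi_{\hat G}$ have slopes at each of $u_1,\dots,u_m$. By Lemma 1(a), with $\theta$ small, at least half of $Q$ is regular. The $p$th derivatives of $\Psi-\Psi^*$ are bounded. By Lemma 1(b), it therefore suffices to prove the bound at regular points.

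Fix a regular $t$. For $0\le j\le m$, let $\chi_j$ be the true slope minus the fitted slope at $u_j$. Put

$$a_0=|\phi_{\hat F}(u_0)|,\qquad a_j=|\phi_{\hat G}(u_j)|\quad(j\ge1),\qquad A=a_0a_1\cdots a_m.$$

If $\psi$ is the slope of $\phi_F$ at $u_0$, then $\Psi(t)=\psi\Phi_s(t)+O(r^{p-1})$, and similarly for $\Psi^*$. Consequently

$$|\Psi(t)-\Psi^*(t)|\le A|\chi_0|+C\delta/r. \tag{5.4}$$

Taking $(\sigma,\tau)=(s,t)$ in (5.2) gives $A|\chi_0+s_j\chi_j|\le C\delta/r$ for each $j\ge1$. Let $C_1$ be a large constant. If $A|\chi_0|\le C_1\delta/r$, there is nothing more to prove. Otherwise $A|\chi_0|>0$ and

$$\big|\,s_j|\chi_j|/|\chi_0|-1\big|\le C/C_1,\qquad1\le j\le m. \tag{5.5}$$

Consider a balance $J$ and an index $j$. Take $\tau_l=\omega_lu_j/\sigma_l$ for $l\in J$, and $\tau_l=0$ otherwise. The coordinates sum to zero, so we may use $\psi=\psi^*=0$. Moreover $|\Phi_\sigma^*(\tau)|=a_j^{|J|}$, and for $l\in J$ the difference $\rho-\rho^*$ is $\chi_j$ or $\bar\chi_j$. By (5.2) and (5.5),

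$$a_0|\chi_0|\,a_j^{|J|}\le C\delta/r. \tag{5.6}$$

Next consider a refinement. Take $\tau_l=\omega_lu_j/\sigma_l$ for $l\in J_j$, and $\tau_l=0$ for unused units. The coordinates now sum to $\sum u_j/s_j=u_0$. We claim that

$$a_0|\chi_0|\prod_{j\ge1}a_j^{|J_j|}\le C\delta/r. \tag{5.7}$$

There are three cases.

- If some unit is unused, apply (5.2) to it, with $\rho=\rho^*=0$.
- If $\sigma_l\ne s_j$ for some $l\in J_j$, apply (5.2) to that unit. The second factor is at least $\big||\chi_0|-\sigma_l|\chi_j|\big|$, which exceeds $c|\chi_0|$ by (5.5) when $C_1$ is large.
- Otherwise, shrink each $J_j$ to one unit. This gives a refinement with an unused unit, since $\sigma$ has more than $m$ units. Its inequality implies (5.7), because each $a_j\le1$.

Put $z=ra_0|\chi_0|/C_2$. Choose $C_2$ so large that $z\le1$ and that (5.6) and (5.7) imply $za_j^{|J|}\le\delta$ and $z\prod_{j\ge1}a_j^{|J_j|}\le\delta$.

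If $z\le\delta$, then $za_1\cdots a_m\le\delta^\gamma$. If $z>\delta$, define $x_j\ge0$ by $a_j=(\delta/z)^{x_j}$. The inequalities just obtained say that $x$ satisfies (2.6), whence

$$za_1\cdots a_m\le z(\delta/z)^\gamma\le\delta^\gamma.$$

In either case $A|\chi_0|\le C\delta^\gamma/r$. Together with (5.4), this proves (5.3).

*Step 4: Mean-squared error.* For $h\in\mathcal H_q$ put $g(e)=h(X_i\hat\beta+e)-\underline X_i'\hat\beta$. By the first two parts of (5.1) and the bound on $\nabla h$,

$$\mathrm{MSE}_i(h)=E\{g(\xi_s)-U\}^2+O(\delta),\qquad\widehat{\mathrm{MSE}}_i(h)=E\{g(\xi_s^*)-U^*\}^2. \tag{5.8}$$

Expand the squares. Lemma 2 and (5.1) show that the terms in $g^2$ differ by at most $CR^K\delta$. Lemma 2 and (5.3) show that the terms in $Ug$ differ by at most $CR^K\delta^\gamma$.

If $\gamma>0$, some type $\sigma$ has at least two units. Since $E(\xi_{\sigma1}\xi_{\sigma2})=EU^2+O(\delta^2)$, Lemma 2 with $f(y)=y_1y_2$ gives

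$$|EU^2-EU^{*2}|\le CR^K\delta. \tag{5.9}$$

All these bounds are uniform in $h$.

Finally, (2.2) and (2.5) are bounded by a constant for all data. This deals with the exceptional event in Step 1, and with the case $\gamma=0$. The theorem follows on taking $\eta$ small. ∎

### 5.3. Proof of Theorem 2

The function $g$ at (2.8) is supported in a ball of radius $2R$, and $|g|+|\nabla g|\le CR^K$. Hence, uniformly in $z$,

$$\sup_t|c_t(z)|+\int(1+|t|)^2|c_t(z)|^2\,dt\le CR^K. \tag{5.10}$$

Thus $\|\Xi_{h,b}\|\le CR^K$. Also, $\Xi_{h,b}(Y_k-X_kb)$ is Lipschitz in $b$, with a constant polynomial in $n$.

For fixed $h$ and $b$, the norm of the centered average of these vectors has mean at most $CR^Kn^{-1/2}$. Changing the data of one area changes that norm by at most $CR^K/n$. Apply the bounded-differences inequality, with a union bound over $\mathcal G$ and over a grid of values of $b$. With probability $1-O(n^{-1})$, all the centered averages have norm at most

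$$\delta=R^K\{(1+\log|\mathcal G|)/n\}^{1/2},$$

after $K$ has been increased. We may assume $\delta\le1$, since otherwise the theorem is trivial for small $\eta$.

Comparing the fitted parameters with the true ones, as in Step 1, gives (5.1) for this $\delta$. Hence (5.2) and (5.9) hold too. The comparison also gives

$$\|E\Xi_{h,\hat\beta}(\xi_s)-E\Xi_{h,\hat\beta}(\xi_s^*)\|\le C\delta,\qquad h\in\mathcal G. \tag{5.11}$$

Formulae (5.8) hold for the truncated $g$, with an additional error $O(n^{-1})$. The first component of (5.11) controls the terms in $g^2$. It remains to treat the terms in $Ug$.

Write $\xi_s=(Y,Z)$ and $\xi_s^*=(Y^*,Z^*)$, with $Y,Y^*\in\mathbb R^2$. Fix $t$ with $|t|\le n^{1/2}$, and define

$$\Phi_t(u)=E\{c_t(Z)\exp(\mathrm iu'Y)\},\qquad\Psi_t(u)=E\{Uc_t(Z)\exp(\mathrm iu'Y)\},$$

together with their starred versions. Let $\delta_t$ be the $L^2$ norm of $\Phi_t-\Phi_t^*$ on $t+[0,1]^2$, and put $M_t=E|c_t(Z)|+E|c_t(Z^*)|$. By (5.10), (5.11) and the Cauchy–Schwarz inequality,

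$$\int_{|t|\le n^{1/2}}(\delta_t+\delta M_t)\,dt\le CR^K\delta. \tag{5.12}$$

Here we used that the integral of $(1+|t|)^{-2}$ over this disc is $O(\log n)$.

Let $Q=t+[0,r]^2$. By Chebyshev's inequality, $|\Phi_t-\Phi_t^*|\le2\delta_t/r$ on at least half of $Q$. Lemma 1(b) then gives

$$r^{-1}|\Phi_t-\Phi_t^*|+|\nabla(\Phi_t-\Phi_t^*)|\le C(\delta_tr^{-2}+n^{-2})\quad\text{on }Q. \tag{5.13}$$

For $u$ in at least half of $Q$, the functions $\phi_G$ and $\phi_{\hat G}$ have slopes $\rho_j$ and $\rho_j^*$ at $s_1u_j$, for both $j=1,2$. Fix such a $u$. Choose $j$ to maximize $|\phi_{\hat G}(s_1u_j)|$, and call the maximum $a$.

Apply (5.2) with $\sigma=s$, $l=1$ and $\tau=(u_j,-u_j,0,\dots,0)$. This gives $a^2|\rho_j-\rho_j^*|\le C\delta/r$. Since $V_1^*$ and $V_2^*$ are independent of each other and of $(U^*,Z^*)$, we have $|\Phi_t^*(u)|\le a^2M_t$. Therefore

$$|\rho_j-\rho_j^*|\,|\Phi_t^*(u)|\le C\delta M_t/r. \tag{5.14}$$

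Now $Y_j=U+s_1V_j+W_{sj}$, and $V_j$ is independent of all the other variables. So

$$-\mathrm i\partial_j\Phi_t(u)=\Psi_t(u)+s_1\rho_j\Phi_t(u)+O(\delta M_t+n^{-2}),$$

and likewise with stars. Subtract, and use (5.13) and (5.14), to obtain

$$|\Psi_t(u)-\Psi_t^*(u)|\le Cr^{-2}(\delta_t+\delta M_t)+Cn^{-2}. \tag{5.15}$$

Lemma 1(b) extends this bound to all of $Q$, and in particular to $u=t$.

Convolve $g(y,z)$, in $y$ only, with the kernel $H_n$ from Lemma 2. This changes $g$ by at most $CR^Kn^{-1/2}$. Fourier inversion, (5.15) and (5.12) now give

$$|E\{Ug(\xi_s)\}-E\{U^*g(\xi_s^*)\}|\le C\int_{|t|\le n^{1/2}}|\Psi_t(t)-\Psi_t^*(t)|\,dt+CR^Kn^{-1/2}\le CR^K\delta.$$

The theorem follows on taking $\eta$ small. ∎

### 5.4. Proof of Theorem 3

Take $\beta=0$. We use Le Cam's two-point bound [22, Chapter 2] in the following form. If two parameter values give area laws whose squared Hellinger distances are all $O(n^{-1})$, then $\mathcal R_n(h)$ is at least a constant multiple of the difference between their values of $\mathrm{MSE}_i(h)$.

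If $\gamma=1$, take $h=0$, let $G$ be uniform on $[-1,1]$, and give $F$ the densities $\frac12\{1\pm n^{-1/2}(3u^2-1)\}$ on that interval. The values of $EU^2$ differ by a multiple of $n^{-1/2}$, which proves both parts. Assume henceforth that $\gamma<1$, and let $x$ be feasible with $\sum x_j=\gamma$.

*Part (b).* Oscillating perturbations are standard in deconvolution lower bounds [6]. Ours differ between the two hypotheses only through shifts of their envelopes.

Choose positive $\theta_1,\dots,\theta_m$ that are linearly independent over the countable field generated by the scales in $\mathcal S$. Put $L_j=L\theta_j$ and $L_0=\sum_{j\ge1}L_j/s_j$, where $L$ is a large constant. Let $\lambda$ be band-limited, and fix $w>0$. Let $\bar\lambda$ be the average of the $2m+2$ densities $\lambda(\cdot\pm w)$ and $\lambda(\cdot\pm w/s_j)$.

For a small constant $a_0>0$, put $a_j=a_0n^{-x_j/2}$. Give $F_\pm$ and $G_\pm$ the densities

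$$\begin{aligned}f_\pm(u)&=\bar\lambda(u)+a_0\lambda(u\mp w)\cos(L_0u),\\ g_\pm(v)&=\bar\lambda(v)+\sum_{j=1}^ma_j\lambda(v\pm w/s_j)\cos(L_jv).\end{aligned} \tag{5.16}$$

These functions lie between $\bar\lambda/2$ and $2\bar\lambda$. For large $L$ they have the same total mass and moments as $\bar\lambda$. They therefore define members of $\mathcal F$ when the $B_p$ are large enough.

An area of type $\sigma$ has density

$$p_\pm(y)=\int f_\pm(u)\prod_l\sigma_l^{-1}g_\pm\{(y_l-u)/\sigma_l\}\,du.$$

Let $p_0$ be the corresponding density when $f_\pm$ and $g_\pm$ are replaced by $\bar\lambda$. Then $p_\pm\ge cp_0$.

Expand the product, writing each cosine as a sum of exponentials. A term is specified by $\omega_0\in\{0,\pm1\}$, disjoint and possibly empty sets $J_1,\dots,J_m$, and signs $\omega_l$. Here $J_j$ contains the units that contribute a factor of frequency $\pm L_j$. As a function of $u$, the integrand is a band-limited function, with bandwidth independent of $L$, multiplied by an exponential of frequency

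$$\sum_{j=1}^mL_j\Big(\frac{\omega_0}{s_j}-\sum_{l\in J_j}\frac{\omega_l}{\sigma_l}\Big). \tag{5.17}$$

For large $L$ the integral vanishes unless (5.17) is zero. By linear independence, each bracket must then be zero. Four kinds of term remain.

1. If $\omega_0=0$ and all the $J_j$ are empty, the term is $p_0$.

2. If $\omega_0=0$ and some $J_j$ is nonempty, that set is a balance. By (2.6), the term has modulus at most $Ca_j^{|J_j|}p_0\le Cn^{-1/2}p_0$.

3. If $\omega_0\ne0$ and $\sigma$ has more than $m$ units, the sets form a refinement. The term has modulus at most $Cp_0\prod_{j\ge1}a_j^{|J_j|}\le Cn^{-1/2}p_0$.

4. If $\omega_0\ne0$ and $\sigma$ has at most $m$ units, then $J_j=\{l_j\}$ with $\sigma_{l_j}=s_j$, and no unit is unused. Apart from a factor common to both hypotheses, the term is
$$\int\lambda(u\mp w)\prod_j\lambda\{(y_{l_j}-u\pm w)/s_j\}\,du.$$
Translating $u$ shows that it is the same for both signs.

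Thus $|p_+-p_-|\le Cn^{-1/2}p_0$, and the squared Hellinger distance is $O(n^{-1})$. If $\gamma=0$, the second and third cases do not occur, and $p_+=p_-$.

Take $t_j=L_j/s_j$ and $h(y)=b_0\cos(t'y)$, where $b_0=cL^{-q}$ is small enough that $h\in\mathcal H_q$. From (5.16),

$$\phi_{G_\pm}(L_j)=a_j/2,\qquad E_\pm\{U\exp(\mathrm iL_0U)\}=\pm a_0w/2,\qquad\phi_{F_\pm}(2L_0)=0. \tag{5.18}$$

Since $\sum t_j=L_0$, the value of $Eh(Y_i)^2$ is the same under both hypotheses, as is that of $EU^2$. On the other hand,

$$E_\pm\{U_ih(Y_i)\}=\pm2^{-m-1}b_0w\,a_0a_1\cdots a_m.$$

The mean-squared errors therefore differ by $cL^{-q}n^{-\gamma/2}$. This proves (b).

*Part (a).* Take $L=n^\eta$. Replace $\lambda$ by the convolution of a fixed, even, smooth, compactly supported density with two copies of the uniform density on $[-\pi/L_j,\pi/L_j]$ for each $0\le j\le m$. Its Fourier transform has double zeros at every $\pm L_j$, so (5.16) still defines zero-mean probability densities. Each derivative of $\lambda$ is bounded uniformly in $n$. If $w$ and the support of the fixed density are small, all the densities are supported in $[-1,1]$.

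A term for which (5.17) is nonzero has frequency at least $cL$ in modulus. Repeated integration by parts shows that it is $O(n^{-2})$, uniformly on its bounded support. The other terms are treated as before. Hence $|p_+-p_-|\le Cn^{-1/2}p_0+\varrho$, where $\varrho\ge0$ and $\int\varrho=O(n^{-2})$. Considering which summand is the larger gives

$$(p_+-p_-)^2/(p_++p_-)\le Cn^{-1}p_0+2\varrho.$$

So the squared Hellinger distance is again $O(n^{-1})$.

By integration by parts, (5.18) and the equality of the values of $EU^2$ hold up to $O(n^{-2})$. For small $\eta$, the mean-squared errors thus differ by at least $cn^{-\gamma/2-q\eta}$. ∎

### 5.5. Proof of Theorem 4

Again take $\beta=0$. For finite signed measures $\mu_0,\dots,\mu_\ell$, on the line or on the circle $\mathbb R/\mathbb Z$, let $[\mu_0,\dots,\mu_\ell]$ be the image of their product under $(u,v_1,\dots,v_\ell)\mapsto(u+v_1,\dots,u+v_\ell)$. We use the same notation for densities.

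*Step 1: Measures on the circle.* Let $N$ be a large prime, and let $\upsilon$ be uniform on the subgroup $\Gamma_N$ of order $N$. Put $M=\lfloor(N^m/4)^{1/(m+1)}\rfloor$. By Hoeffding's inequality for a random sample from $\upsilon$, there is a probability measure $\mu$ on at most $M$ points of $\Gamma_N$ whose nontrivial Fourier coefficients have squared modulus at most $C(\log N)/M$. Put $\nu=\mu-\upsilon$.

Consider a bracket with $\ell\le m$ in which $k$ entries are $\nu$, where $1\le k\le m$, and the others are $\upsilon$. It has at most $N^{k-1}$ nonzero Fourier coefficients on $\Gamma_N^\ell$. By Parseval's identity, the squared $L^2$ norm of its density with respect to $\upsilon^{\otimes\ell}$ is at most

$$N^{k-1}\{C(\log N)/M\}^k\le CN^{-1/(m+1)}(\log N)^m=:\kappa_N. \tag{5.19}$$

Let $A_N\subset\Gamma_N^m$ consist of the origin and the support of $[\mu,\dots,\mu]$, with $m+1$ entries. It has at most $M^{m+1}+1\le N^m/2$ points. Expanding $\mu=\upsilon+\nu$ in this bracket and using (5.19), we find

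$$[\nu,\dots,\nu](A_N)=1-\upsilon^{\otimes m}(A_N)+o(1)\ge\tfrac12+o(1). \tag{5.20}$$

*Step 2: Transfer to the line.* Let $\lambda$ be band-limited, with transform supported in $|t|<2\pi/(m+1)$. Put $\lambda_\pm=\lambda(\cdot\mp1)$ and $\bar\lambda=(\lambda_++\lambda_-)/2$. For a measure $\mu_0$ on a circle or torus, let $f\cdot\mu_0$ denote its periodic extension multiplied by the function $f$. The Fourier transform of $\lambda\cdot\mu_0$ is $\sum_k\hat\mu_0(k)\hat\lambda(t-2\pi k)$.

This has two consequences for functions $\lambda_j\in\{\lambda_+,\lambda_-,\bar\lambda\}$. First, for each integer $a\ge0$, the reduction modulo 1 of $(u^a\lambda_j)\cdot\mu_0$ is $(\int u^a\lambda_j)\mu_0$. Second, for $\ell\le m$,

$$[\lambda_0\cdot\mu_0,\dots,\lambda_\ell\cdot\mu_\ell]=[\lambda_0,\dots,\lambda_\ell]\cdot[\mu_0,\dots,\mu_\ell]. \tag{5.21}$$

Indeed, when the Fourier transforms are multiplied, the support condition removes every term except those with $k_0=k_1+\dots+k_\ell$.

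Define

$$F_\pm=\bar\lambda\cdot\upsilon+\tfrac14\lambda_\mp\cdot\nu,\qquad G_\pm=\bar\lambda\cdot\upsilon+\tfrac14\lambda_\pm\cdot\nu.$$

Each is at least $\frac12\bar\lambda\cdot\upsilon$ and has the same mass and moments as $\bar\lambda$. So each belongs to $\mathcal F$ for suitable $B_p$ that do not depend on $N$.

Expand the law of an area by (5.21). The term with no entry $\nu$ is common to both hypotheses. So is the term with $m+1$ such entries, because $[\lambda_\mp,\lambda_\pm,\dots,\lambda_\pm]=[\lambda,\dots,\lambda]$.

Every other term has a periodic part satisfying (5.19), and an envelope bounded by $C\Lambda$, where $\Lambda=[\bar\lambda,\dots,\bar\lambda]$. Both area laws are at least $c\Lambda\cdot\upsilon^{\otimes\ell}$, and the integer translates of $\Lambda$ sum to 1. Their squared Hellinger distance is therefore at most $C\kappa_N$. Choose $N$ between $n^{m+2}$ and $2n^{m+2}$, so that $\kappa_N=o(n^{-1})$.

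*Step 3: The predictors.* Let $h$ be any bounded periodic function that agrees on $\Gamma_N^m$ with the indicator of $A_N$. Modulo 1, all four of $F_\pm$ and $G_\pm$ reduce to $\upsilon+\nu/4$, while $uF_\pm(du)$ reduces to $\mp\nu/4$. Hence $Eh(Y_i)^2$ and $EU^2$ agree under the two hypotheses. By (5.19) and (5.20), the mean-squared errors differ by

$$[\nu,\upsilon+\nu/4,\dots,\upsilon+\nu/4](A_N)\ge\tfrac12\,4^{-m}+o(1).$$

For distinct primes, the groups $\Gamma_N^m$ meet only at the origin. The periodic indicator of $\bigcup_NA_N$ therefore serves as $h$ for every large $n$, which proves the first assertion.

For the second, interpolate the indicator of $A_N$ multilinearly between grid points, and multiply the result by $cN^{-\alpha}$. For small $c$, this gives a function bounded by 1 and $\alpha$-Hölder with constant 1. Its two mean-squared errors differ by at least a constant multiple of $n^{-(m+2)\alpha}$. ∎

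## REFERENCES

[1] Battese, G. E., Harter, R. M. and Fuller, W. A. (1988). An error-components model for prediction of county crop areas using survey and satellite data. *J. Amer. Statist. Assoc.* **83** 28–36.

[2] Brudnyi, Yu. A. and Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.* **7** 345–356.

[3] Carroll, R. J. and Hall, P. (1988). Optimal rates of convergence for deconvolving a density. *J. Amer. Statist. Assoc.* **83** 1184–1186.

[4] Efron, B. and Morris, C. (1972). Limiting the risk of Bayes and empirical Bayes estimators. Part II: The empirical Bayes case. *J. Amer. Statist. Assoc.* **67** 130–139.

[5] Evdokimov, K. and White, H. (2012). Some extensions of a lemma of Kotlarski. *Econometric Theory* **28** 925–932.

[6] Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* **19** 1257–1272.

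[7] Hall, P. and Maiti, T. (2006). Nonparametric estimation of mean-squared prediction error in nested-error regression models. *Ann. Statist.* **34** 1733–1750.

[8] Hall, P. and Maiti, T. (2006). On parametric bootstrap methods for small area prediction. *J. R. Stat. Soc. Ser. B* **68** 221–238.

[9] Hall, P. and Maiti, T. (2009). Deconvolution methods for non-parametric inference in two-level mixed models. *J. R. Stat. Soc. Ser. B* **71** 703–718.

[10] Hall, P. and Yao, Q. (2003). Inference in components of variance models with low replication. *Ann. Statist.* **31** 414–441.

[11] Ignatiadis, N., Saha, S., Sun, D. L. and Muralidharan, O. (2023). Empirical Bayes mean estimation with nonparametric errors via order statistic regression on replicated data. *J. Amer. Statist. Assoc.* **118** 987–999.

[12] Jiang, J., Lahiri, P. and Wan, S.-M. (2002). A unified jackknife theory for empirical best prediction with $M$-estimation. *Ann. Statist.* **30** 1782–1810.

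[13] Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. *Pacific J. Math.* **20** 69–76.

[14] Krutchkoff, R. G. (1967). A supplementary sample non-parametric empirical Bayes approach to some statistical decision problems. *Biometrika* **54** 451–458.

[15] Li, T. and Vuong, Q. (1998). Nonparametric estimation of the measurement error model using multiple indicators. *J. Multivariate Anal.* **65** 139–165.

[16] Neumann, M. H. (2007). Deconvolution from panel data with unknown error distribution. *J. Multivariate Anal.* **98** 1955–1968.

[17] Prasad, N. G. N. and Rao, J. N. K. (1990). The estimation of the mean squared error of small-area estimators. *J. Amer. Statist. Assoc.* **85** 163–171.

[18] Raphan, M. and Simoncelli, E. P. (2011). Least squares estimation without priors or supervision. *Neural Comput.* **23** 374–420.

[19] Sinha, S. K. and Rao, J. N. K. (2009). Robust small area estimation. *Canad. J. Statist.* **37** 381–399.

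[20] Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9** 1135–1151.

[21] Torres, S. (2026). Tweedie calculus. arXiv:2604.14486.

[22] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

[23] Wu, P., Stute, W. and Zhu, L.-X. (2012). Efficient estimation of moments in linear mixed models. *Bernoulli* **18** 206–228.
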